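# Expanding Windows Asymptotically Minimize the Decoding Delay of Feedback-Free Linear Network Coding for Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract**—Systematic random linear network coding has a shorter decoding delay than its non-systematic form, but this comparison does not reveal how short the delay can be. We consider all codes that send linear combinations of $K$ source packets over a fixed field $\mathbb F_q$, without feedback, when packets are erased independently with probability $\varepsilon$. The least average decoding delay at a receiver is shown to be $[K+\xi^*(K\varepsilon)+O(K^{-1}\log^3K)]/(1-\varepsilon)$, uniformly in $\varepsilon$. The function $\xi^*$ is given by an optimization problem that does not involve $K$. Systematic codes whose repair packets cover expanding windows of the source attain this delay. In the limit $K\to\infty$ with $K\varepsilon=\lambda>0$ fixed, uniformly random coding is never optimal. One parity packet followed by random repair packets is optimal exactly when $\sum_{i\ge1}\lambda^i/(i!(q^i-1))\le1$, and the corresponding threshold is found for every deadline that allows at least two repair packets. As $\lambda$ then grows, the number of windows in an optimal design grows linearly, and we determine it up to a bounded error.

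**Index Terms**—Network coding, rateless coding, expanding windows, broadcast, delay, deadline, lower bound.

## I. Introduction

A transmitter that serves many receivers over an erasure channel can avoid retransmission requests by sending linear combinations of its packets. In random linear network coding (RLNC) [1], a generation of $K$ source packets is combined using coefficients drawn uniformly from $\mathbb F_q$. A receiver with erasure probability $\varepsilon$ needs $K/(1-\varepsilon)$ time steps, on average, just to collect $K$ packets. Its average decoding delay can therefore be written as $(K+\xi)/(1-\varepsilon)$. The *excess* $\xi$ is the mean number of redundant packets received before decoding.

Lucani *et al.* [2] bounded the excess of RLNC in terms of the field size. Chatzigeorgiou and Tassi [3] sharpened the bound to $\xi<q(1-q^{-K})/(q-1)^2$, incorporated a transmission deadline, and proved that systematic RLNC is faster than non-systematic RLNC. Su *et al.* [4] studied the time until all receivers have decoded. These works analyze given ensembles, and the lower bound in [3] is $\xi\ge0$.

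Lázaro Blasco and Liva [5] improved on RLNC at low erasure rates by sending a maximum distance separable codeword before the random packets. For $K\ge q$, such a codeword has at most one parity packet. Codes that combine nested subsets of the source have been used for other purposes, namely unequal protection by Sejdinović *et al.* [6] and in-order delivery by Joshi *et al.* [7].

Optimality results are available when vectors are sampled in no prescribed order. Ellis *et al.* [8] proved that independent samples from a distribution on $\mathbb F_q^t$ are most likely to be linearly independent when the distribution is uniform on the nonzero vectors; see also [9]. Kovačević [10] extended this to matroids with a transitive symmetry group. Gross *et al.* [11] proved that Hamming codes minimize the coverage depth in DNA storage, by averaging a log-concave polynomial over the general linear group.

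These results do not settle the broadcast problem. The delay depends on every prefix of the transmission, and the best codes of different lengths need not be prefixes of one another. This paper resolves the conflict for large generations, assuming a fixed field, independent erasures and no feedback. Its contributions are as follows:

- Every deterministic linear code is matched by one expanding-window code, simultaneously for all deadlines and erasure probabilities, up to an explicit error that vanishes as $K$ grows (Proposition 1). We adapt the averaging method of [10], [11] to groups that respect the order of transmission.
- The minimum excess over all linear codes is characterized to within $O(K^{-1}\log^3K)$, uniformly in $\varepsilon$ (Proposition 5).
- In the limit $K\to\infty$ with $K\varepsilon=\lambda$, systematic RLNC is strictly suboptimal, and the single-parity scheme of [5] is optimal exactly up to an explicit threshold on $\lambda$ (Propositions 2 and 3). Above the threshold, codes with several windows are strictly better.
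- For large $\lambda$ in this limit, and with no deadline, we find the number of windows in an optimal design and the asymptotic value of the largest possible gain over RLNC (Proposition 4).

Section II sets out the model. Section III reduces arbitrary linear codes to window codes, which are optimized in Section IV. Section V gives numerical values and Section VI concludes.

## II. System Model

A transmitter holds $K\ge2$ source packets and sends one linear combination of them, with coefficients in $\mathbb F_q$, per time step. A *linear code* is the infinite sequence of coefficient vectors. It is known to the receivers and may be random, but it is independent of the erasures. A receiver loses each packet independently with probability $\varepsilon\in(0,1)$. It decodes at the first step $n$ at which its coefficient vectors have rank $K$.

The deadline is $K+\Omega$ steps, and $\Omega=\infty$ means that there is none. Throughout, $q$ is fixed and implied constants depend only on $q$. We use the performance measures of [3].

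**Definition 1.** Let $F(t)=\Pr(n\le K+t)$. The outage probability is $P_{\rm out}=1-F(\Omega)$, and the average number of required transmissions is

$$\bar n=\mathrm E[\min(n,K+\Omega)]=K+\sum_{0\le t<\Omega}(1-F(t)).\tag{1}$$

The average decoding delay $\bar d$ is the value of $\bar n$ for $\Omega=\infty$. The excess is $\xi=(1-\varepsilon)\bar d-K$.

For a random code these quantities are averages over deterministic codes, so randomization does not lower their infima.

**Definition 2.** A *profile* $w$ is a probability distribution on $\{1,2,\ldots\}$. Its *window code* sends the $K$ source packets and then repair packets $1,2,\ldots$. Each source packet independently draws an *entry time* $s$ from $w$. Its coefficient in repair packet $t$ is zero for $t<s$, uniform on $\mathbb F_q\setminus\{0\}$ for $t=s$, and uniform on $\mathbb F_q$ for $t>s$, with all choices independent. The profile is *steep* if $w_{s+1}\le w_s/q$ for all $s$.

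Repair packet $t$ thus covers the window of source packets that have entered by time $t$. Systematic RLNC has the profile $w_s=(q-1)q^{-s}$. The *single-parity* profile $w_1=1$ gives the single-parity scheme of [5], up to scaling of the source packets. A subscript $w$ marks quantities that belong to a window code.

Define

$$P_J(t)=\prod_{i=0}^{J-1}(1-q^{i-t}),\qquad \pi_j=\prod_{i>j}(1-q^{-i}),\qquad h(J)=\sum_{i=1}^J\frac1{q^i-1},$$

with $P_J(\infty)=1$. A uniform $t\times J$ matrix has rank $J$ with probability $P_J(t)$. We have $\pi_0>0$ and

$$P_J(t)=\pi_{t-J}/\pi_t\ge\pi_{t-J}\ge1-q^{J-t}\qquad(J\le t).\tag{2}$$

Spanning $\mathbb F_q^J$ takes $\sum_{i=1}^J(1-q^{-i})^{-1}=J+h(J)$ uniform vectors on average. Hence

$$\sum_{t\ge J}(1-P_J(t))=h(J),\qquad\sum_{j\ge0}(1-\pi_j)=h(\infty).\tag{3}$$

The same standard calculation gives excess $h(K)$ for non-systematic RLNC. For systematic RLNC it gives $\mathrm E[h(J)]$, where $J$ is the number of erased source packets.

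## III. Arbitrary Linear Codes

In a systematic code, let $\mathbf C_t$ be the $t\times K$ coefficient matrix of the first $t$ repair packets. The columns of $[\mathbf C_t\mid-\mathbf I]$ are the *check columns* of the first $K+t$ packets.

**Lemma 1.** *Every deterministic linear code can be replaced by a systematic one without decreasing $F(t)$ for any $t$ or $\varepsilon$. A systematic code is decodable by step $K+t$ exactly when the check columns of the erased packets are linearly independent.*

*Proof.* If the coefficient vectors never span, then $F=0$. Otherwise, suppose that they first span at step $n_0$, and permute the first $n_0$ vectors so that a basis comes first. This preserves $F(t)$ when $K+t\ge n_0$, and $F(t)$ was zero for smaller $t$. A change of basis now makes the code systematic.

Decoding fails exactly when a nonzero codeword is supported on the erased positions. Such a codeword is a linear dependence among their check columns. ∎

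Let $I(J,t)$ be the probability of decoding by step $K+t$, given exactly $J$ erasures in these steps. Let $B_j(t)$ be the probability of exactly $K+j$ receptions in these steps. Reception number $K+j+1$ occurs at step $K+t+1$ with probability $(1-\varepsilon)B_j(t)$, so

$$F(t)=\sum_{j=0}^tB_j(t)I(t-j,t),\qquad\sum_{t\ge j}(1-\varepsilon)B_j(t)=1.\tag{4}$$

Subtracting the mean time to collect $K$ packets from $\bar d$ gives

$$\xi=\sum_{j\ge0}\sum_{t\ge j}(1-\varepsilon)B_j(t)\,[1-I(t-j,t)].\tag{5}$$

For a distribution $\mu$ on $\mathbb F_q^t$, let $Q_\mu(J)$ be the probability that $J$ independent samples are linearly independent. We write $Q_w(J,t)$ when $\mu$ is the law of a source check column of a window code.

**Lemma 2.** *If $w$ is steep, then for every erasure pattern its window code is at least as likely as systematic RLNC to be decodable by step $K+t$. Moreover, $I_w(J,t)\ge P_J(t)$ and $Q_w(J,t)\ge P_J(t)$.*

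*Proof.* For $1\le r\le\infty$, let $v^{(r)}$ be the profile proportional to $q^{-s}$ on $s\le r$. Since $q^sw_s$ is nonincreasing, $w$ is a mixture of these profiles.

We claim that a source check column lies in any fixed subspace $H\subseteq\mathbb F_q^t$ with probability at most $|H|/q^t$. It suffices to treat $v^{(r)}$, and $r=\infty$ gives equality. For finite $r$, we may assume $t\ge r$ by replacing $H$ with its preimage under truncation. The column is then uniform outside the subspace $U$ on which the first $r$ coordinates vanish. Since $|H\cap U|\ge q^{-r}|H|$, the probability is

$$\frac{|H|-|H\cap U|}{q^t(1-q^{-r})}\le\frac{|H|}{q^t}.$$

Suppose that $J\le t$ packets are erased, of which $i_0$ are repair packets. The columns of these repair packets are linearly independent. Exposing the source columns one at a time gives a success probability of at least $\prod_{i=i_0}^{J-1}(1-q^{i-t})\ge P_J(t)$. The product is the exact value for systematic RLNC. The case $i_0=0$ bounds $Q_w$. ∎

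We use the following theorem of Anari, Oveis Gharan and Vinzant [12]: for every matroid, the polynomial $\sum_{B}\prod_{e\in B}x_e$, summed over the bases $B$, is log-concave on the positive orthant. The next lemma is the averaging argument of [10], [11], stated for an arbitrary matrix group. Inequality (6) is the result of [8].

**Lemma 3.** *The probability $Q_\mu(J)$ does not decrease if mass is moved away from the zero vector, or if $\mu$ is averaged over a group of invertible matrices. In particular, for $t\ge1$,*

$$Q_\mu(J)\le P_J(t)(1-q^{-t})^{-J}.\tag{6}$$

*Proof.* Assume $1\le J\le t$. Then $Q_\mu(J)=J!\,g(\mu)$, where $g$ is the polynomial of the matroid whose bases are the linearly independent $J$-subsets of $\mathbb F_q^t$. It has nonnegative coefficients and does not involve $\mu(0)$, which proves the first claim.

By log-concavity and continuity, $g$ at an average of nonnegative vectors is at least the geometric mean of its values at those vectors. All images of $\mu$ under the group have the same value, which proves the second claim. Applying both claims with the full linear group yields the uniform distribution on nonzero vectors, and hence (6). ∎

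**Proposition 1.** *Let $k=\lceil\log_qK\rceil$. For every deterministic linear code there is a steep profile $w$ on $\{1,\ldots,k\}$ such that, for all $\varepsilon$ and $\Omega$,*

$$P_{\rm out}\ge P_{{\rm out},w}-\frac{3k^2}K,\qquad\bar n\ge\bar n_w-\frac{5k^3}{(1-\varepsilon)K}.\tag{7}$$

*Proof.* By Lemma 1, assume that the code is systematic.

*Choice of profile.* Let $\mu_t$ be the law of a uniformly chosen column of $\mathbf C_t$. Call a profile on $\{1,\ldots,k\}$ *admissible* if $Q_w(J,t)\ge Q_{\mu_t}(J)$ for all $J\le t\le k$.

Move the mass of $\mu_k$ at zero to the last unit vector, and let $w_s$ be the probability that the first nonzero coordinate is in position $s$. The nonzero orbits of the invertible lower triangular matrices are exactly the sets of vectors with a given first nonzero position. Averaging over this group therefore produces the column law of the window code, for every $t\le k$. By Lemma 3, this profile is admissible.

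The admissible profiles form a compact set. Choose one, again called $w$, with the least mean entry time. Suppose that $w_{s+1}>w_s/q$, and redistribute these two masses in the ratio $q:1$. The effect on the column law in $\mathbb F_q^t$ is as follows.

- For $t<s$, nothing changes.
- For $t=s$, mass moves away from zero.
- For $t>s$, the law is averaged over the invertible block lower triangular matrices with one $2\times2$ diagonal block, in positions $s,s+1$. Indeed, this group merges just the two orbits concerned, and their sizes are in the ratio $q:1$.

By Lemma 3 the new profile is admissible, and it has a smaller mean. This contradiction shows that $w$ is steep.

*Short prefixes.* Let $J\le t\le k$. A repair packet is among the $J$ erased packets with probability at most $k^2/K$. Otherwise, the erased columns of the given code are sampled without replacement from $\mathbf C_t$. Sampling with replacement changes any probability by at most $\binom J2/K$. Admissibility therefore gives $I(J,t)\le I_w(J,t)+3k^2/(2K)$.

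*Long prefixes.* For every systematic code, we claim that

$$I(t-j,t)\le\pi_j+3k^2/K\qquad(t>k,\ 0\le j\le t).\tag{8}$$

For $j\ge k$, this follows from $\pi_j\ge1-1/K$. For $j<k$, order the erased packets at random and condition on the first $t-k$. Decoding fails if their columns are dependent. Otherwise, the quotient by their span has dimension $k$, and the remaining $k-j$ erased columns are sampled without replacement from $K+k$ vectors in it. By (6), the success probability is at most $p+k^2/(2K)$, where

$$p=P_{k-j}(k)(1-q^{-k})^{-(k-j)}\le1.$$

Now $p\le P_{k-j}(k)+kq^{-k}$ and $P_{k-j}(k)=\pi_j/\pi_k\le\pi_j+q^{-k}$. Since $q^{-k}\le1/K$, (8) follows.

*Summation.* Lemma 2 and (2) give $I_w(t-j,t)\ge\pi_j\ge1-q^{-j}$. For all $t\ge j$, therefore,

$$I(t-j,t)-I_w(t-j,t)\le\min(3k^2/K,\ q^{-j}).$$

The right side sums over $j$ to at most $(3k^3+2)/K$. By (4), $F(t)-F_w(t)\le3k^2/K$ and

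$$\sum_{t\ge0}(F(t)-F_w(t))^+\le\frac{5k^3}{(1-\varepsilon)K}.$$

Together with (1), these inequalities prove (7). ∎

*Remark 1.* Suppose that $R$ receivers have independent erasures of the same probability. With a deterministic code, the mean time until all have decoded is $K+\sum_t(1-F(t)^R)$. With the window code it is at most $K+\sum_t(1-F_w(t)^R)$, by Jensen's inequality. The delay bound in (7) thus also holds for the whole system, with the error multiplied by $R$.

## IV. Optimal Window Codes

When $K$ grows with $K\varepsilon=\lambda$ fixed, the number of erased source packets becomes Poisson, and the few repair packets that are needed all arrive. We first optimize this limit and then return to finite $K$.

**Definition 3.** In the *Poisson model*, $J$ is Poisson with mean $\lambda>0$, and $J$ source check columns are drawn from a window code. Let $T\ge0$ be the least length at which they are linearly independent. For $2\le\Omega\le\infty$, put

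$$G_w(t)=\Pr(T\le t)=\mathrm E[Q_w(J,t)],\qquad\Theta_w=\mathrm E[\min(T,\Omega)].\tag{9}$$

A profile is *optimal* if it attains $\Theta^*(\lambda,\Omega)=\inf_w\Theta_w$. We set $\xi^*(\lambda)=\Theta^*(\lambda,\infty)-\lambda$.

Write $\lambda_s=\lambda w_s$ and $\tau_s=\sum_{i>s}\lambda_i$. The numbers $Y_s$ of columns with entry time $s$ are independent Poisson variables with means $\lambda_s$. Let $A_t=Y_1+\cdots+Y_t$, and define the *backlog* $X_t$ as $A_t$ minus the rank of the first $t$ rows. Then $X_0=0$, and the backlog evolves as follows.

- If $Y_t\ge1$, row $t$ is nonzero in a column where all earlier rows vanish, so $X_t=X_{t-1}+Y_t-1$.
- If $Y_t=0$, row $t$ is uniform on the columns that have entered. The backlog stays unchanged with probability $q^{-X_{t-1}}$ and otherwise drops by one.

The time $T$ is the first $t$ with $X_t=0$ and $A_t=J$. Given the entry times, its mean is at most their sum plus $2J$. For $\Omega=\infty$, the event $J=1$ gives $\Theta_w\ge\lambda e^{-\lambda}\sum_ssw_s$.

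Let $V(s)$ be the value of $\mathrm E[\min(T,\Omega)]$ when one extra column with entry time $s$ is added. By the preceding bounds, it is finite whenever $\Theta_w$ is. The following identity measures the effect of postponing that column by one step.

**Lemma 4.** *Suppose that $\Theta_w<\infty$ and $1\le s<\Omega$. Put $r=\Omega-s-1$ and $b_r(y)=P_y(r)/(1-q^{-y})$ for $y\ge1$. Then*

$$V(s+1)-V(s)=G_w(s-1)-S_s,\tag{10}$$

$$S_s=e^{-\lambda_s-\lambda_{s+1}}\sum_{i\ge1}\frac{(\lambda_s/q)^i-\lambda_{s+1}^i}{i!}\,\mathrm E\big[q^{-X_{s-1}}D_s(X_{s-1}+i)\big],\tag{11}$$

*where the function $D_s$ satisfies*

$$e^{-\tau_{s+1}}b_r(y)\le D_s(y)\le b_r(y).\tag{12}$$

*Proof.* Fix the future counts $Y_{s+2},Y_{s+3},\ldots$. Let $W_r(y)$ be the expected number of further steps to completion, capped at $r$, from backlog $y$ at time $s+1$. Put $\Delta_r(y)=W_r(y)-W_r(y-1)$, and let $D_s(y)$ be its average over the future counts.

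We show by induction on $r$ that $0\le\Delta_r(y)\le b_r(y)$, with equality on the right if all future counts vanish. For $r=0$, both quantities are zero. For $r\ge1$, let $a$ be the next count and let $\Delta'$ refer to the counts after it. Conditioning on one step gives

$$\Delta_r(y)=\begin{cases}\Delta'_{r-1}(y+a-1),&a\ge1,\\ q^{-y}\Delta'_{r-1}(y)+(1-q^{1-y})\Delta'_{r-1}(y-1),&a=0,\ y\ge2,\\ q^{-1}\Delta'_{r-1}(1)+\mathbf 1\{\text{all future counts vanish}\},&a=0,\ y=1.\end{cases}$$

The first case preserves the bound because $b_r(y)$ is nonincreasing in $y$ and nondecreasing in $r$. Conditioning on the first row of a uniform matrix gives

$$P_y(r)=q^{-y}P_y(r-1)+(1-q^{-y})P_{y-1}(r-1).$$

Hence $b$ satisfies the other two recursions, with the indicator equal to one. This completes the induction, and $r=\infty$ follows by a limit. All future counts vanish with probability $e^{-\tau_{s+1}}$, which proves (12).

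Now condition on $X=X_{s-1}$, $Y_s$ and $Y_{s+1}$, and put $y=X+Y_s+Y_{s+1}$. If $y=0$, postponement adds one step when no columns enter later and otherwise has no effect. This contributes $\Pr(T\le s-1)=G_w(s-1)$.

If $y\ge1$, completion occurs no earlier than $s+1$ for either entry time, and the backlog at time $s+1$ is $y-1$ or $y$. It equals $y$ with probability $\mathbf 1\{Y_{s+1}=0\}q^{-X-Y_s}$ when the extra column enters at $s$. It equals $y$ with probability $\mathbf 1\{Y_s=0\}q^{-X}$ when the column enters at $s+1$. The contribution to $V(s+1)-V(s)$ is therefore

$$q^{-X}\big(\mathbf 1\{Y_s=0\}-\mathbf 1\{Y_{s+1}=0\}q^{-Y_s}\big)D_s(y).$$

This vanishes when $Y_s=Y_{s+1}=0$. Averaging the remaining terms gives $-S_s$. ∎

**Proposition 2.** *In the Poisson model, optimal profiles exist. Each has support $\{1,\ldots,M\}$ for some finite $M<\Omega$ and satisfies $w_{s+1}<w_s/q$ for $s\le M$. Moreover,*

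$$S_s=G_w(s-1)\quad(s<M),\qquad S_M\le G_w(M-1).\tag{13}$$

*In particular, systematic RLNC is never optimal in this model.*

*Proof.* For finite $\Omega$, the objective is continuous in $(w_1,\ldots,w_{\Omega-1})$, which ranges over a compact set. For $\Omega=\infty$, a minimizing sequence has bounded mean entry time, so a subsequence converges to a profile. Fatou's lemma, applied to $\Theta_w=\sum_t(1-G_w(t))$, shows that the limit is optimal.

If $Y$ is Poisson, the derivative of $\mathrm E[f(Y)]$ with respect to its mean is $\mathrm E[f(Y+1)-f(Y)]$. This applies here because the functions involved grow at most linearly. Moving intensity from $s'$ to $s$ thus changes $\Theta_w$ at rate $V(s)-V(s')$. At an optimum, every point of the support must therefore minimize $V$.

Since $V(s)\ge\min(s,\Omega)$ and $V(1)<\Omega$, the support is finite and lies below $\Omega$. If $w_{s+1}>0$, then $V(s+1)\le V(s)$, so $S_s\ge G_w(s-1)\ge e^{-\lambda}>0$. By (11), this requires $\lambda_{s+1}<\lambda_s/q$. The support is consequently an initial segment, and (13) follows from (10). ∎

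We call $M$ the *number of windows*. Define

$$\Psi_\Omega(x)=\sum_{i\ge1}\frac{x^i}{i!}\,\frac{P_i(\Omega-2)}{q^i-1}.\tag{14}$$

**Proposition 3.** *In the Poisson model, the single-parity profile is optimal if and only if $\Psi_\Omega(\lambda)\le1$, and it is then the only optimal profile. In particular, if $\Psi_\infty(\lambda)\le1$, then $\xi^*(\lambda)$ equals*

$$\xi_1(\lambda)=e^{-\lambda}\sum_{i\ge2}\frac{\lambda^i}{i!}\,h(i-1).$$

*Proof.* Apply Lemma 4 with $s=1$, so that $X_0=0$ and $G_w(0)=e^{-\lambda}$. If $\tau_2=0$, the two bounds in (12) coincide, and

$$V(2)-V(1)=e^{-\lambda}\big[1-\Psi_\Omega(\lambda_1)+\Psi_\Omega(q\lambda_2)\big].\tag{15}$$

When $\Psi_\Omega(\lambda)>1$, this is negative at the single-parity profile. Opening a second window then reduces $\Theta_w$.

Conversely, let $\Psi_\Omega(\lambda)\le1$, and suppose that an optimal profile has $M\ge2$. Then $\Omega\ge3$, and the coefficients in (11) are positive. By (12) and (13),

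$$1\le e^{\tau_2}\big[\Psi_\Omega(\lambda_1)-\Psi_\Omega(q\lambda_2)\big].$$

Steepness gives $\tau_2\le\lambda_2$, and the first term of (14) gives $\Psi_\Omega(q\lambda_2)\ge\lambda_2$. Thus $1\le e^{\lambda_2}(1-\lambda_2)$, which is false for $\lambda_2>0$. Hence $M=1$.

With this profile and $J\ge1$, the first repair packet leaves backlog $J-1$. Therefore $\mathrm E[T\mid J]=J+h(J-1)$, which gives the formula. ∎

**Corollary 1.** *In the Poisson model, let $q=2$, $\Omega=\infty$, $\lambda\le2$ and $\Psi_\infty(\lambda)>1$. The optimal profile is unique and has two windows, with $\Psi_\infty(\lambda-\lambda_2)-\Psi_\infty(2\lambda_2)=1$. Moreover,*

$$\xi^*(\lambda)=\xi_1(\lambda)-e^{-\lambda}\int_0^{\lambda_2}\big[\Psi_\infty(\lambda-z)-\Psi_\infty(2z)-1\big]\,dz.\tag{16}$$

*Proof.* Suppose that $M\ge3$. We have $G_w(1)=e^{-\lambda}(1+\lambda_1)$, $\mathrm E[2^{-X_1}]=e^{-\lambda_1}(2e^{\lambda_1/2}-1)$ and $D_2\le2$. Steepness gives $\tau_3\le\lambda_3$ and $\lambda_2\le2/3$. Equation (13) for $s=2$ yields

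$$1+\lambda_1\le2e^{\lambda_3}(e^{\lambda_2/2}-e^{\lambda_3})(2e^{\lambda_1/2}-1)\le2(e^{\lambda_2/2}-1)(2e^{\lambda_1/2}-1).$$

For $\lambda_1\le4/3$, replace $\lambda_2$ by $2/3$. The right side is then convex in $\lambda_1$, less than $0.80$ at $0$, and less than $2.30$ at $4/3$. For $\lambda_1\ge4/3$, replace $\lambda_2$ by $2-\lambda_1$. The right side is then decreasing, and so stays below $2.30$. Both cases contradict the inequality.

Thus $M=2$ by Proposition 3. The right side of (15) is strictly increasing in $\lambda_2$ when $\lambda_1=\lambda-\lambda_2$. Its zero is the optimum, and integration gives (16). ∎

**Proposition 4.** *In the Poisson model with $\Omega=\infty$, as $\lambda\to\infty$,*

$$h(\infty)-\xi^*(\lambda)\sim\frac\lambda q\,e^{-\lambda(1-1/q)}.\tag{17}$$

*If $\sigma\in(0,1)$ solves $\sigma(1-\ln\sigma)=1/q$, then the number of windows in every optimal profile is*

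$$M=\sigma\lambda+\frac{3\ln\lambda}{2\ln(1/\sigma)}+O(1).\tag{18}$$

*Proof.* See Appendix I. ∎

The next result transfers the Poisson optimum to the original channel.

**Proposition 5.** *Take infima over all linear codes. As $K\to\infty$, uniformly in $0<\varepsilon<1$,*

$$\inf\bar d=\frac{K+\xi^*(K\varepsilon)+O(K^{-1}\log^3K)}{1-\varepsilon}.\tag{19}$$

*Uniformly in $2\le\Omega\le\infty$ and $0<K\varepsilon\le4\ln K$,*

$$\inf\bar n=K+\Theta^*(K\varepsilon,\Omega)+O(K^{-1}\log^3K).\tag{20}$$

*In both cases, the window code of any optimal profile attains the right side.*

*Proof.* See Appendix II. ∎

*Remark 2.* For finite $\Omega\ge2$, (6) shows that $v^{(\Omega)}$ minimizes the outage probability $1-G_w(\Omega)$ of the Poisson model. It is the only minimizer. Indeed, by the Cauchy–Schwarz inequality, equality in (6) for $J=2$ requires no mass at zero and equal mass on all lines of $\mathbb F_q^\Omega$. This profile has $\Omega$ windows, whereas Proposition 2 gives $M<\Omega$. No profile therefore minimizes both the outage probability and the average number of transmissions in this model.

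## V. Numerical Results

Without a deadline, the threshold in Proposition 3 is approximately $\lambda=0.860$, $2.336$ and $10.72$ for $q=2$, $4$ and $16$, respectively. For $\Omega=3$, it is exactly $\lambda=q$. For binary codes, the slope in (18) is $\sigma\approx0.187$.

Table I evaluates Proposition 3 and Corollary 1. By Proposition 5, its optimum column is the limit of the least excess over all binary linear codes. Non-systematic RLNC has limiting excess $1.607$ in every row, and the bounds of [3] give the interval $[0,2]$.

**Table I.** Excess for $q=2$ as $K\to\infty$ with $K\varepsilon=\lambda$.

| $\lambda$ | Systematic RLNC | Single parity [5] | Optimum $\xi^*(\lambda)$ | Optimal $w_2$ |
|---|---|---|---|---|
| 0.25 | 0.230 | 0.027 | 0.027 | 0 |
| 0.5 | 0.426 | 0.095 | 0.095 | 0 |
| 1 | 0.733 | 0.294 | 0.292 | 0.056 |
| 1.5 | 0.957 | 0.517 | 0.489 | 0.170 |
| 2 | 1.120 | 0.726 | 0.667 | 0.225 |

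As $\lambda\to0$, the optimal excess is asymptotic to $\lambda^2/(2(q-1))$, while that of systematic RLNC is asymptotic to $\lambda/(q-1)$. As $\lambda\to\infty$, systematic RLNC saves asymptotically $e^{-\lambda(1-1/q)}/(q-1)$ over non-systematic RLNC. By (17), the best saving is larger by a factor asymptotic to $\lambda(1-1/q)$, although both savings vanish.

The constants in (7) make the lower bound informative only for large $K$. The constructions, however, already help at the generation sizes used in [3]. Consider a two-window code at finite $K$, with $J$ erased source packets. Let $u$ count the indices $s\in\{1,2\}$ for which repair packet $s$ arrives and some erased source packet has entry time $s$. These $u$ repair packets certainly increase the rank. The conditional excess is $h(J-u)$, plus one if $J\ge1$ and repair packet 1 arrives but covers no erased packet.

Averaging this expression for $q=2$, $K=20$, $\varepsilon=0.1$ and $w=(0.775,0.225)$ gives excess $0.728$. The values for the single-parity scheme, systematic RLNC and non-systematic RLNC are $0.778$, $1.138$ and $1.607$.

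## VI. Conclusions and Future Directions

For a fixed field, independent erasures and no feedback, window codes attain the least decoding delay of all linear codes, up to an error in the excess that vanishes as $K$ grows. The available improvement over RLNC is governed by the mean number of losses per generation. In the Poisson limit, one parity packet is optimal up to an explicit threshold. Beyond it, the source packets should enter the repair stream in several groups of rapidly decreasing size.

For general $\lambda$, we have obtained the necessary conditions (13), but neither a closed form for the optimal profile nor its uniqueness. The exact optimum for small generations also remains open, as does the extension to correlated erasures.

## Appendix I. Proof of Proposition 4

Put $\rho=e^{-\lambda(1-1/q)}$, and let $J'$ be Poisson with mean $\lambda/q$. For every nonnegative function $f$,

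$$\mathrm E[q^{-J}f(J)]=\rho\,\mathrm E[f(J')].\tag{21}$$

*Proof of (17).* Let $\Gamma_w(J)=\sum_{t\ge J}(Q_w(J,t)-P_J(t))$. By (3) and (9),

$$h(\infty)-\xi^*(\lambda)=\mathrm E[h(\infty)-h(J)]+\sup_w\mathrm E[\Gamma_w(J)].$$

The first term is $O(\rho)$, since $h(\infty)-h(J)=O(q^{-J})$. Telescoping the identity $P_{J+1}(t+1)-P_{J+1}(t)=(q^{J}-q^{-1})q^{-t}P_J(t)$ gives

$$\sum_{t\ge J}q^{-t}P_J(t)=\frac{q^{-J}}{1-q^{-J-1}}.\tag{22}$$

For $t\ge J\ge1$, we have $(1-q^{-t})^{-J}-1\le Jq^{-t}/(1-Jq^{-J})$. Thus (6) and (22) give $\Gamma_w(J)\le(J+O(1))q^{-J}$ for every $w$. By (21), the supremum is at most $(\lambda/q+O(1))\rho$.

For the reverse bound, take $w=v^{(r)}$ with $r=\lceil\sqrt\lambda\rceil$, and put $p=q^{-r}$. Let $r\le J\le\lambda$ and $t\ge J$. The columns are uniform outside the subspace $U$ from Lemma 2. In a uniformly random linearly independent $J$-tuple, any $i$ specified vectors all lie in $U$ with probability

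$$p^iP_i(t-r)/P_i(t)=:p^i(1-\eta_i).$$

Here $\eta_0=0$, $p\eta_1=(1-p)/(q^t-1)$, and $0\le\eta_i\le q^{i+r-t}$ by (2). For large $\lambda$ we have $Jpq\le1$, so inclusion–exclusion gives

$$\frac{(1-p)^JQ_w(J,t)}{P_J(t)}=\sum_{i=0}^J\binom Ji(-p)^i(1-\eta_i)\ge(1-p)^J+Jq^{-t}(1-p-Jpq^2).$$

By (22), $\Gamma_w(J)\ge(1-o(1))Jq^{-J}$ uniformly for $r\le J\le\lambda$. For all other $J$, Lemma 2 gives $\Gamma_w(J)\ge0$. Since $\mathrm E[J'\mathbf 1\{r\le J'\le\lambda\}]\sim\lambda/q$, (21) proves (17).

*Proof of (18).* Fix an optimal profile, and define

$$\delta_s=\lambda_s/q-\lambda_{s+1},\qquad Z_t=\mathrm E[q^{-X_t}],\qquad a_t=e^{-\lambda/q}\lambda^t/t!.$$

Steepness gives $\tau_s\le\lambda q^{-s}$. The numbers $\delta_1,\ldots,\delta_M$ are positive, and telescoping gives

$$\sum_{s=1}^Mq^s\delta_s=\lambda_1\in[\lambda/2,\lambda].\tag{23}$$

Since $e^{-\tau_{s+1}}\le D_s\le2$, (11) implies

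$$e^{-\tau_{s-1}}(e^{\lambda_s/q}-e^{\lambda_{s+1}})Z_{s-1}\le S_s\le2\delta_sZ_{s-1}.\tag{24}$$

Note that $\sigma<1/q$, and fix $\sigma'\in(\sigma,1/q)$. We have $\Pr(J=t)=\rho a_t$. For $t\le\sigma'\lambda$, Lemma 2 and a geometric sum give

$$\pi_0\rho a_t\le G_w(t)\le\Pr(J\le t)\le2\rho a_t.\tag{25}$$

Suppose that $\log_q\lambda\le t\le\sigma'\lambda$, so that $\tau_t\le1$. From $X_t\ge A_t-t$ we obtain

$$Z_t\le q^te^{-(\lambda-\tau_t)(1-1/q)}\le e\,q^t\rho.$$

Given any $J\ge t$, the first $t$ rows have rank $t$ with probability at least $\pi_0$, by Lemma 2 applied to $t$ of the columns. In that event $X_t\le J-t$. By (21), for large $\lambda$,

$$Z_t\ge\pi_0q^t\rho\Pr(J'\ge t)\ge\tfrac12\pi_0q^t\rho.$$

Substitute these estimates into (24), use $e^{\lambda_s/q}-e^{\lambda_{s+1}}\ge\delta_s$, and compare with (13) and (25). For a constant $C$ and $\log_q\lambda\le s-1\le\sigma'\lambda$, we obtain

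$$q^s\delta_s\le Ca_{s-1}\quad(s\le M),\qquad a_{s-1}\le Cq^s\delta_s\le C\lambda\quad(s<M).\tag{26}$$

For $s\le M$ with $s-1<\log_q\lambda$, use $X_{s-1}\le A_{s-1}$ in (24) instead. This gives

$$e^{-\lambda+(\lambda-\tau_s)/q}(1-e^{-\delta_s})\le S_s\le G_w(s-1)\le2e^{-\lambda}\lambda^{s-1}.$$

As $\tau_s\le\lambda/2$, it follows that $\delta_s\le\exp(-\lambda/(2q)+O(\log^2\lambda))$. These indices contribute $o(1)$ to (23).

Let $\varphi(x)=x(1-\ln x)$, which is increasing on $(0,1)$ and satisfies $\varphi(\sigma)=1/q$. The bound $t!\ge(t/e)^t$ gives $a_t\le1$ for $t\le\sigma\lambda$. For $\sigma\lambda\le t\le\sigma'\lambda$, Stirling's formula gives

$$\ln a_t=\lambda[\varphi(t/\lambda)-\varphi(\sigma)]-\tfrac12\ln\lambda+O(1).\tag{27}$$

In particular, $a_{\lfloor\sigma'\lambda\rfloor}$ is exponentially large, so the second part of (26) forces $M-1\le\sigma'\lambda$. The first part and (23) then give

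$$\lambda/2\le o(1)+C\sum_{t<M}a_t\le o(1)+2Ca_{M-1}.$$

For large $\lambda$ this implies $a_{M-1}>1$, and so $M-1>\sigma\lambda$. The second part of (26) now applies at $s=M-1$ and yields $a_{M-1}\le a_{M-2}/\sigma\le C\lambda/\sigma$. Hence $\ln a_{M-1}=\ln\lambda+O(1)$.

On $[\sigma,\sigma']$, the derivative $\varphi'(x)=\ln(1/x)$ is bounded away from zero. Equation (27) therefore first gives $M-\sigma\lambda=O(\log\lambda)$. Taylor expansion at $\sigma$ then gives (18). ∎

## Appendix II. Proof of Proposition 5

Put $\lambda=K\varepsilon$. First suppose that $\lambda\le4\ln K$, with $K$ large enough that $\varepsilon\le1/2$, and let $w$ be steep. The number of erased source packets is within total variation distance $K\varepsilon^2$ of a Poisson variable with mean $\lambda$ [13]. One of the first $t$ repair packets is erased with probability at most $t\varepsilon$. Hence

$$|F_w(t)-G_w(t)|\le(t+\lambda)\varepsilon.$$

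By Lemma 2 and (2), failure given $J$ erasures has probability at most $2^{J-t}$ in both models. Averaging over $J$ shows that $1-F_w(t)$ and $1-G_w(t)$ are both at most $e^\lambda(3/4)^t\le K^4(3/4)^t$.

Sum the first estimate over $t\le20\ln K$ and the second over larger $t$. This gives

$$|\bar n_w-K-\Theta_w|=O(K^{-1}\log^3K),$$

uniformly in steep $w$ and in $\Omega$. Proposition 1 now gives the lower bound in (20). Optimal profiles are steep by Proposition 2, so they attain it. For $\Omega=\infty$ we have $\Theta^*\le\lambda+h(\infty)$, and hence $\varepsilon\Theta^*=O(K^{-1}\log^2K)$. Multiplying (20) by $1-\varepsilon$ proves (19) in this range.

Now suppose that $\lambda>4\ln K$. By (17), $\xi^*(\lambda)=h(\infty)+O(1/K)$. Every steep window code has $\xi\le h(\infty)$, by Lemma 2 and (2)–(5). It remains to bound the excess of an arbitrary systematic code from below.

Let $k=\lceil\log_qK\rceil$ and $j<k$. If reception number $K+j+1$ occurs by step $K+k+1$, then at most $k$ source packets were erased. Markov's inequality, applied to $2^{-J}$ for the number $J$ of erased source packets, gives

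$$\sum_{t=j}^k(1-\varepsilon)B_j(t)\le2^k(1-\varepsilon/2)^K\le2Ke^{-\lambda/2}\le2/K.$$

Keep only the terms with $j<k<t$ in (5), and apply (8). Then

$$\xi\ge\sum_{j<k}\Big(1-\pi_j-\frac{3k^2+2}K\Big)=h(\infty)-O(k^3/K).$$

By Lemma 1 this bound holds for every linear code, which completes the proof of (19). ∎
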